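# Trajectories with holes: the limits of detection

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much noise can be tolerated when detecting a smooth trajectory with missing points. The data are $K$ images of $N$ uniform points, with $\log N\ll K\ll N^{1/6}$. An object follows an arbitrary motion with acceleration at most $\delta$, and its visibility is a two-state Markov chain: it is seen in a proportion $\eta$ of the images, and stays visible from one image to the next with probability $\theta$. We prove that the minimax critical value of $\alpha=N\pi\delta^2$ equals $\theta^7+\eta^5$ up to absolute constants. As $\eta\to0$, its limit points lie between $\theta^7$ and the dilogarithm $\mathrm{Li}_2(\theta^7)$, which differ by less than 0.2% for $\theta=1/2$. The impossibility bound holds for every test. The detection bound is attained by a modification of the number of false alarms of Primet and Moisan.

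**Keywords** point tracking · a-contrario detection · missing points · minimax lower bound

## 1 Introduction

Objects followed in an image sequence often disappear for a while, because they are occluded or too faint for the point detector. A tracking method must then link points across holes, and each such link gives spurious points many opportunities to imitate a trajectory. In this work, we measure the loss that holes impose on any method.

### 1.1 Related work

Primet and Moisan (2012) rate a trajectory by a number of false alarms (NFA), following the a-contrario framework of Desolneux et al (2008). Their thresholds involve the relative density $\alpha=N\pi\delta^2$, where $N$ is the number of points per image and $\delta$ the maximal acceleration. A long complete trajectory is meaningful if $\alpha<1$. For periodically dashed trajectories, their threshold is governed mainly by the proportion $\eta$ of visible points, and vanishes with it. They prove no bound for other methods. Abergel and Moisan (2014) reduce the running time of the approach, and Dimiccoli et al (2016) apply it to fluorescence imaging.

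Minimax limits are known for related problems, such as filaments in a single point cloud (Arias-Castro et al, 2006) and paths in a noisy graph (Arias-Castro et al, 2008). Schoenecker et al (2015) study when a target can be told from clutter. Kim and Lamacraft (2024) and McCulloch and Nahum (2026) analyze the tracking of a random walk as a directed polymer. To our knowledge, the dependence of the minimax threshold on the holes has not been determined for motions with bounded acceleration, even when points are missed independently.

We borrow several ideas. Arias-Castro et al (2008) obtain lower bounds from the multiscale unpredictable paths of Häggström and Mossel (1998), and we use a similar construction for accelerations. Averaging over the noise with the true path fixed is the size-biasing argument of Birkner (2004). Rare stretches (Bodineau and Giacomin, 2004) and fractional moments (Derrida et al, 2009) are standard tools for disordered polymers. The sum that we must bound is close to the diluted pinning model of Bodineau et al (2008) and Bolthausen et al (2009). Here, however, the weight of a point depends on both adjacent gaps, and we combine three different moments to control it.

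### 1.2 Density of points versus persistence of runs

Suppose that runs of visible points and holes have geometric lengths, and that a run continues with probability $\theta$. We show that, for $\log N\ll K\ll N^{1/6}$ images, the worst-case critical density is of order $\theta^7+\eta^5$. In particular, it does not vanish when the holes become arbitrarily long.

The exponents can be guessed as follows. After $g$ images, the uncertainty on the position has an area of order $\delta^2g^4$, and there are about $g$ choices for the next image. Following all the visible points thus costs about $\alpha\eta^{-5}$ per point. One may instead keep only the runs of length at least $k$, which are about $g=\theta^{-k}$ images apart. Entering such a run costs $g^4$ for the position, $g^2$ for the velocity and $g$ for the date, while the run itself contributes $\alpha^k$. The product is $(\alpha/\theta^7)^k$. The main task is to prove that no test does substantially better than these two strategies.

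Section 2 states the result. Section 3 builds a criterion that performs both strategies and compares it with the original one. Section 4 constructs a motion that is hard to detect, and reduces the impossibility bound to a sum over sets of visible dates. This sum is estimated in Section 5, and we conclude in Section 6.

## 2 The detection problem

### 2.1 Model

In the *naive model* $\mathbb P_0$, the points $X_i^k$ ($1\le i\le N$, $1\le k\le K$) are independent and uniform in $[0,1]^2$.

**Definition 1 (Visibility)** *Let $\theta\in[0,1)$ and $q\in(0,1]$. The set $D\subset\mathbb Z$ of visible dates is given by the stationary two-state Markov chain with*
$$\mathbb P(k+1\in D\mid k\in D)=\theta,\qquad \mathbb P(k+1\in D\mid k\notin D)=q.$$
*Its density is $\eta=q/(1-\theta+q)$. We write $D_K=D\cap[1,K]$.*

Independent missing points correspond to $\theta=q=\eta$.

A motion $\mathbf x=(\mathbf x_1,\dots,\mathbf x_K)$ in $[0,1]^2$ is *admissible* if its accelerations $\mathbf a_k=\mathbf x_{k+1}-2\mathbf x_k+\mathbf x_{k-1}$ have norm at most $\delta$. To define $\mathbb P_{\mathbf x}$, draw independently the naive data, the set $D$, and uniform indices $I_k\in\{1,\dots,N\}$. Then replace $X^k_{I_k}$ by $\mathbf x_k$ for each $k\in D_K$. Only the resulting points are observed.

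Throughout, $\alpha>0$, $\theta$ and $q$ are fixed, $\delta=\sqrt{\alpha/(\pi N)}$, and
$$N\to\infty,\qquad K/\log N\to\infty,\qquad K/N^{1/6}\to0. \tag{1}$$

**Definition 2 (Detectability)** *The minimax risk is*
$$\inf_\psi\Big(\mathbb P_0(\psi=1)+\sup_{\mathbf x\ \mathrm{admissible}}\mathbb P_{\mathbf x}(\psi=0)\Big),$$
*where $\psi$ ranges over all tests, which may depend on $\alpha,\theta,q$. The density $\alpha$ is detectable if this risk tends to $0$ whenever (1) holds. It is undetectable if the risk tends to $1$ whenever (1) holds.*

### 2.2 The critical density

Let $\mathrm{Li}_2(y)=\sum_{g\ge1}y^g/g^2$, so that $y\le \mathrm{Li}_2(y)\le \pi^2y/6$ on $[0,1]$.

**Theorem 1 (Critical density)** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $\theta\in[0,1)$ and $q\in(0,1]$:*

*(a) every $\alpha<\max(\theta^7,\eta^5/e)$ is detectable;*

*(b) every $\alpha\ge(1+\varepsilon)\,\mathrm{Li}_2(\theta^7)+C_\varepsilon\,\eta^5$ is undetectable.*

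Let $\alpha_c$ be the supremum of the detectable densities. The theorem shows that $\alpha_c/(\theta^7+\eta^5)$ lies between two positive absolute constants. For independent missing points, $\alpha_c$ is therefore of order $\eta^5$. For fixed $\theta$,
$$\theta^7\le\liminf_{\eta\to0}\alpha_c\le\limsup_{\eta\to0}\alpha_c\le \mathrm{Li}_2(\theta^7),$$
and Table 1 shows how close these bounds are. Finally, $\alpha_c/\theta^7\to1$ when $\theta\to0$ and $\eta^5/\theta^7\to0$.

| mean run length $1/(1-\theta)$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| $\theta^7$ | 0.007813 | 0.05853 | 0.2097 | 0.4783 |
| $\mathrm{Li}_2(\theta^7)$ | 0.007828 | 0.05941 | 0.2219 | 0.5524 |
| margin on $\delta$ | 0.1% | 0.8% | 2.9% | 7.5% |

**Table 1** Bounds on $\alpha_c$ as $\eta\to0$. The last row bounds the gain in tolerated acceleration that any test can achieve over the criterion of Section 3.

## 3 A criterion for long holes

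### 3.1 Number of false alarms

A trajectory $T$ is a choice of data points $\mathbf y_1,\dots,\mathbf y_s$ at dates $\tau_1<\dots<\tau_s$, with $s\ge3$. It has size $s$, length $\ell=\tau_s-\tau_1+1$, gaps $g_i=\tau_{i+1}-\tau_i$, and $p$ runs of consecutive dates. Its velocity changes are
$$\Delta_i=\frac{\mathbf y_{i+1}-\mathbf y_i}{g_i}-\frac{\mathbf y_i-\mathbf y_{i-1}}{g_{i-1}},\qquad 2\le i\le s-1 .$$

Let $\varphi_i$ be the piecewise affine hat function that equals $1$ at $\tau_i$ and vanishes outside $(\tau_{i-1},\tau_{i+1})$. If $\mathbf y_i=\mathbf x_{\tau_i}$ for all $i$, then
$$\Delta_i=\sum_k\varphi_i(k)\,\mathbf a_k,\qquad\text{and}\qquad \sum_k\varphi_i(k)=\frac{g_{i-1}+g_i}2. \tag{2}$$
Indeed, $\mathbf x_t$ is an affine function of $t$ plus $\sum_k(t-k)_+\mathbf a_k$, and the $i$-th velocity change of $t\mapsto(t-k)_+$ is $\varphi_i(k)$.

**Definition 3 (Normalized acceleration)** *We set*
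$$a^*(T)=\max_i\frac{2\|\Delta_i\|}{g_{i-1}+g_i}.$$

By (2), every trajectory extracted from an admissible motion has $a^*\le\delta$, whatever its holes. For $p\ge2$, put
$$\Gamma=\binom{s-1}{p-1}\binom{\ell-s-1}{p-2},\qquad M=\min\left\{\Big(\frac{\ell}{s-2}\Big)^{4(s-2)},\ \Big(\frac{\ell-s}{p-1}+1\Big)^{6(p-1)}\right\},$$
and for $p=1$ put $\Gamma=M=1$.

**Proposition 1 (NFA for long holes)** *Define*
$$\mathrm{NFA}^*(T)=K^4\,\Gamma\,M\,N^s\,\big(\pi a^*(T)^2\big)^{s-2}. \tag{3}$$
*Under $\mathbb P_0$, for every $\lambda>0$, the expected number of trajectories with $\mathrm{NFA}^*\le\lambda$ is at most $\lambda$.*

*Proof* — Given the earlier points, the condition $a^*\le a$ confines $\mathbf y_{i+1}$ to a disc of radius $ag_i(g_{i-1}+g_i)/2$. Hence
$$\mathbb P_0(a^*\le a)\le(\pi a^2)^{s-2}\prod_{i=2}^{s-1}\Big(g_i\,\frac{g_{i-1}+g_i}2\Big)^2 .$$
By the inequality of arithmetic and geometric means, the product is at most the first term of $M$. Since $(g+g')/2\le gg'$, it is also at most $\prod_i g_i^6$. The $p-1$ gaps larger than $1$ have sum $\ell-s+p-1$, so the same inequality gives the second term of $M$.

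It follows that $\mathbb P_0(\mathrm{NFA}^*(T)\le\lambda)\le\lambda/(K^4\Gamma N^s)$. The tuple $(\tau_1,\ell,s,p)$ takes at most $K^4$ values. Each corresponds to $\Gamma N^s$ trajectories, because $\Gamma$ counts the choices of run and hole lengths. □

The dynamic programming algorithm of Primet and Moisan (2012, Section 3.2) minimizes, for each $(\ell,s,p)$, the maximum of a cost attached to three successive points. Using the cost of Definition 3, it therefore minimizes (3) with the same complexity. Note that (3) involves none of $\delta$, $\theta$ and $q$.

### 3.2 Theoretical analysis

**Proposition 2 (Detection)** *If $\alpha<\max(\theta^7,\eta^5/e)$, there is $c>0$ such that, with probability tending to $1$ uniformly over admissible motions, some trajectory made of points of the object has $\mathrm{NFA}^*\le e^{-cK}$.*

*Proof* — Every such trajectory satisfies $\mathrm{NFA}^*\le K^4N^2\,\Gamma M\alpha^{s-2}$. This bound depends only on its dates, and $\log(K^4N^2)=o(K)$. The limits below hold in probability.

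If $\alpha<\eta^5/e$, take all the dates of $D_K$, so that $s/K\to\eta$. Using $\Gamma\le\binom Ks\le(eK/s)^s$ and the first term of $M$, we get
$$\frac1s\log \mathrm{NFA}^*\le\log\frac{e\alpha}{\eta^5}+o(1).$$

If $\alpha<\theta^7$, fix $k\ge3$ and cut the sequence into windows of $k+1$ dates. Keep the first $k$ dates of a window if they are all visible, and keep nothing otherwise. The chain is aperiodic since $\theta>0$, so the ergodic theorem gives $p/K\to\eta\theta^{k-1}/(k+1)$. Moreover,
$$s=kp,\qquad \Gamma\le\binom s{p-1}\binom K{p-1},\qquad M\le\Big(\frac K{p-1}\Big)^{6(p-1)}.$$
Consequently,
$$\frac1p\log \mathrm{NFA}^*\le k\log\alpha+2+\log k+7\log\frac{k+1}{\eta\theta^{k-1}}+o(1).$$
The constant on the right equals $k\log(\alpha/\theta^7)+O(\log k)$, which is negative for a large enough $k$. □

By Propositions 1 and 2, the test $\min_T\mathrm{NFA}^*(T)\le1/N$ has vanishing risk. This proves Theorem 1(a).

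### 3.3 Comparison with the original criterion

Primet and Moisan (2012, Equation 23) use
$$\mathrm{NFA}(T)=K\ell(K-\ell+1)\binom\ell sN^s\Big(\pi\max_i\|\Delta_i\|^2\Big)^{s-2}\Big(\frac{\ell-s}{p-1}+1\Big)^{2p-2}.$$

**Proposition 3 (Limit of the original criterion)** *Assume that $\eta<\alpha<1$ and $K=N^{o(1)}$, and let the object have a constant acceleration of norm $\delta$. With probability tending to $1$, no trajectory made of its points has $\mathrm{NFA}\le1$.*

*Proof* — By (2) we have $\|\Delta_i\|\ge\delta$, so that $\mathrm{NFA}\ge N^2(\alpha\ell/s)^s$. Thus $\mathrm{NFA}\le1$ requires both $s\ge\alpha\ell$ and $\ell\ge s\ge2\log N/\log(1/\alpha)$. Since $\alpha>\eta$, the Chernoff bound for finite irreducible Markov chains shows that a given interval of length $\ell$ contains at least $\alpha\ell$ visible dates with probability $O(e^{-c\ell})$, for some $c>0$. Summing over intervals gives $O(KN^{-c'})$ for some $c'>0$. □

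In this setting, the original criterion cannot validate the object's own points beyond $\alpha=\eta$, whereas (3) does so up to $\theta^7$. The ratio is unbounded as $\eta\to0$.

## 4 Undetectable trajectories

### 4.1 A multiscale motion

To hide the object, we need its acceleration to fill almost the whole disc at each date. We also need its velocity to change almost linearly in time across holes of every length.

Let $(w_j)_{j\ge0}$ be nonnegative weights with $w_0>0$ and $\sum_jw_j\le1$. Let the $\xi_{j,n}$ be uniform in the unit disc, $\mathbf p$ uniform in $[0.4,0.6]^2$, and $\mathbf v$ uniform in $[-0.2/K,0.2/K]^2$, all independent. Set
$$\mathbf a_k=\delta\sum_{j\ge0}w_j\,\xi_{j,\lfloor k/2^j\rfloor},\qquad \mathbf x_t=\mathbf p+t\mathbf v+\sum_{k=2}^{K-1}(t-k)_+\,\mathbf a_k. \tag{4}$$
Since $\delta K^2\to0$, this motion is admissible for large $N$. Its unpredictability across a gap $g$ is measured by
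$$\rho(g)=\max\Big(\{w_0\}\cup\{2^jw_j/3:\ j\ge1,\ 6\cdot2^j\le g\}\Big).$$
The function $\rho$ is nondecreasing, and $w_0\le\rho(g)\le g$.

For a set of dates $A=\{\tau_1<\dots<\tau_m\}$ with $m\ge2$, let $G_i$ be the largest gap of $A$ adjacent to $\tau_i$.

**Proposition 4 (Density bound)** *For $A\subset[1,K]$ with $m\ge2$ elements, the vector $\mathbf x_A=(\mathbf x_t)_{t\in A}$ has a density $f_A$ satisfying*
$$\|f_A\|_\infty\le157K^2\prod_{i=1}^{m-1}\frac1{g_i^2}\ \prod_{i=2}^{m-1}\frac1{\pi\delta^2\rho(G_i)^2}.$$
*For a single date, $\|f_A\|_\infty\le25$.*

*Proof* — The last claim follows by conditioning on everything except $\mathbf p$.

For $2\le i\le m-1$, we choose a dyadic block $J_i$ of $2^{j_i}$ dates, on which one variable $\xi_{j_i,n}$ acts. If $\rho(G_i)=w_0$, take $j_i=0$ and $J_i=\{\tau_i\}$. Otherwise, take a level $j_i$ that attains the maximum defining $\rho(G_i)$. Since $2\cdot2^{j_i}\le G_i/3$, a dyadic block of that level fits in the largest adjacent gap, within distance $G_i/3$ of $\tau_i$. Call it $J_i$. On $J_i$ we have $\varphi_i\ge2/3$ and $\sum_{h\ne i}\varphi_h\le1/3$, so the blocks are disjoint.

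Condition on all the $\xi_{j,n}$ except the $m-2$ selected ones. By (2), the vector $(\Delta_h)$ is an affine function of these. In each of the two coordinates its matrix is $\delta Q$, where
$$Q_{hi}=w_{j_i}\sum_{k\in J_i}\varphi_h(k),\qquad\text{so that}\qquad Q_{ii}-\sum_{h\ne i}|Q_{hi}|\ge\rho(G_i).$$
After dividing column $i$ by $\rho(G_i)$, Gershgorin's theorem shows that all eigenvalues have modulus at least $1$. Hence $|\det Q|\ge\prod_i\rho(G_i)$, and $(\Delta_h)$ has density at most $\prod_i(\pi\delta^2\rho(G_i)^2)^{-1}$.

Given all the $\xi_{j,n}$, the pair $(\mathbf x_{\tau_1},\mathbf x_{\tau_2})$ has density at most $25(K/0.4)^2/g_1^2$. Finally, the map $\mathbf x_A\mapsto(\mathbf x_{\tau_1},\mathbf x_{\tau_2},\Delta_2,\dots,\Delta_{m-1})$ is triangular, with determinant $\prod_{i=2}^{m-1}g_i^{-2}$. □

### 4.2 Reduction to the visible dates

Write $r(g)=\mathbb P(g\in D\mid0\in D)$, and define
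$$W(A)=\prod_{i=1}^{m-1}\frac{r(g_i)}{g_i^2}\ \prod_{i=1}^m\frac1{\alpha\rho(G_i)^2},\qquad \mathcal W=\sum_{A\subset D_K,\ \#A\ge2}W(A).$$

**Proposition 5 (Sufficient condition)** *If, for some choice of weights, $\mathcal W/K^6$ is bounded in probability, then $\alpha$ is undetectable.*

*Proof* — Let $\mathbb P_1$ be the mixture of the $\mathbb P_{\mathbf x}$ under (4). Take all the $f_A$ to be marginals of one version of the density of $\mathbf x$, with $f_\emptyset=1$. If $\mathbb E'$ denotes the average over an independent copy $(D',I')$ of $(D,I)$, the likelihood ratio is
$$L=\frac{d\mathbb P_1}{d\mathbb P_0}=\mathbb E'\,f_{D'_K}\big((X^k_{I'_k})_{k\in D'_K}\big).$$

Under $\mathbb P_1$, condition on $(\mathbf x,D,I)$. The arguments indexed by $A'=\{k\in D_K\cap D'_K: I_k=I'_k\}$ are the true positions. The other arguments are independent and uniform, and integrating them leaves $f_{A'}(\mathbf x_{A'})$.

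A given nonempty set $A\subset D_K$ equals $A'$ with probability at most $N^{-\#A}\prod_i r(g_i)$. Proposition 4, together with the bound $\rho\le K$ at the two ends of $A$, then gives almost surely
$$\mathbb E_1(L\mid\mathbf x,D,I)\le1+Z,\qquad Z=\frac{25K}N+\frac{157\alpha^2K^6}{N^2}\,\mathcal W .$$
By (1), $Z\to0$ in probability. Jensen's inequality yields
$$\mathbb E_0\sqrt L=\mathbb E_1L^{-1/2}\ge\mathbb E(1+Z)^{-1/2}\to1 .$$
The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $(1-(\mathbb E_0\sqrt L)^2)^{1/2}$, so it tends to $0$. The minimax risk is at least one minus this distance. □

**Proposition 6 (Uniform bound)** *For all $\theta$ and $q$, every $\alpha>\pi^2/6$ is undetectable.*

*Proof* — Take $w_0=1$. Then $\rho=1$ and $r\le1$, so that $\mathcal W\le\frac K\alpha\sum_{n\ge1}\big(\frac{\pi^2}{6\alpha}\big)^n$. □

The expectation of $\mathcal W$ cannot give Theorem 1(b), since the single set $A=[1,K]$ makes it exponentially large when $\alpha<\theta^2$. We shall use a moment of order close to $1/6$ instead.

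## 5 Summation over runs and holes

Put
$$H=\frac{1-\theta}q=\frac{1-\eta}\eta,\qquad \mu=\frac1{\alpha H^5}.$$
In Sections 5.1 to 5.3 we assume that
$$0<\varepsilon\le1/4,\qquad \theta\le1-\varepsilon,\qquad H\ge2. \tag{5}$$
The letters $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. For a gap $g$, we write $u=g/H$.

### 5.1 Weights and kernels

Set
$$\kappa=\frac{\varepsilon}{7\log H}<\frac1{19},\qquad \gamma=\frac1{6-7\kappa}\in\Big(\frac16,\frac2{11}\Big).$$
We choose $w_0=1-\varepsilon$ and, for $j\ge1$,
$$w_j=\frac\varepsilon{32}\left[\min\Big(\frac{2^j}H,\frac H{2^j}\Big)^{1/10}+\kappa\,2^{-\kappa j}\right].$$
The brackets sum to at most $2/(1-2^{-1/10})+1/\log2<32$, so these weights are allowed.

For $g\ge12$, use the level $j$ such that $g/12<2^j\le g/6$. For $g<12$, use $\rho\ge3/4$. In both cases,
$$\rho(g)\ge cg\,\big[\min(u,1/u)^{1/10}+\kappa g^{-\kappa}\big].$$
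Since $H^\kappa=e^{\varepsilon/7}$, the nonincreasing function $\sigma(g)=(H/\rho(g))^2$ satisfies
$$\sigma(g)\le\begin{cases}Cu^{-2.2}&\text{if }u<1,\\ C\min\big(u^{-1.8},\ \kappa^{-2}u^{-2+2\kappa}\big)&\text{if }u\ge1.\end{cases} \tag{6}$$

**Definition 4 (Types of gaps)** *A pair $t<t'$ of visible dates is tight if all the dates between them are visible, and loose otherwise. A loose pair is short if $t'-t<H$, and long otherwise. A chain from $t$ to $t'$ is a subset of $D$ with minimum $t$ and maximum $t'$. Its gaps have the types of its successive pairs.*

Decomposing according to the last invisible date before $g$, we obtain
$$\mathbb P\big((0,g)\text{ is a loose pair}\mid0\in D\big)\le\sum_{j\ge0}q\theta^j=\frac1H,\qquad r(g)\le\theta^g+\frac1H. \tag{7}$$

A *kernel* is a family of random variables $Y(t,t')\ge0$, indexed by $t<t'$, such that $Y(t,t')$ is a fixed function of $t'-t$ and $(D\cap[t,t'])-t$, and vanishes unless $t,t'\in D$. It is *loose* if it vanishes outside loose pairs. Kernels are multiplied as matrices:
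$$(YY')(t,t')=\sum_{t<h<t'}Y(t,h)\,Y'(h,t').$$
For $0<\nu\le1$, we write
$$\|Y\|_{\nu,\beta}=\sum_{g\ge1}(1+u)^{\nu\beta-1}\,\mathbb E\big(Y(0,g)^\nu\mid0\in D\big),\qquad \|Y\|_\nu=\|Y\|_{\nu,1/\nu}.$$

**Proposition 7 (Rules for kernels)** *These quantities are subadditive in $Y$, and:*

*(i) $\|YY'\|_\nu\le\|Y\|_\nu\|Y'\|_\nu$;*

*(ii) if $1\le\nu\beta\le2$, then $\|YY'\|_{\nu,\beta}\le\|Y\|_{\nu,\beta}\|Y'\|_\nu+\|Y\|_\nu\|Y'\|_{\nu,\beta}$;*

*(iii) if $Y$ is loose, $1/6\le\nu'<\nu$ and $0<\beta-\beta'\le1$, then*
$$\|Y\|_{\nu',\beta'}\le\frac6{\beta-\beta'}\,\|Y\|_{\nu,\beta}^{\nu'/\nu}.$$

*Proof* — Subadditivity and (i) follow from $(y+y')^\nu\le y^\nu+y'^\nu$ and the Markov property at the intermediate visible date. For (ii), we also use $(1+u+u')^b\le(1+u)^b+(1+u')^b$ with $b=\nu\beta-1\in[0,1]$.

For (iii), let $\lambda=\nu'/\nu$ and $d=\nu'(\beta-\beta')/(1-\lambda)$, so that $d\ge(\beta-\beta')/6$. We have
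$$(1+u)^{\nu'\beta'-1}Y(0,g)^{\nu'}=\Big[(1+u)^{\nu\beta-1}Y(0,g)^\nu\Big]^\lambda\Big[(1+u)^{-1-d}\,\mathbf 1_{(0,g)\text{ loose}}\Big]^{1-\lambda}.$$
Apply Hölder's inequality jointly to the sum and the expectation. By (7), the second bracket has total mass at most $\sum_{g\ge1}H^{-1}(1+g/H)^{-1-d}\le1/d$. □

### 5.2 Chains with loose gaps

Let $B(t,t')$ be the sum of $\alpha W(A)$ over the chains $A$ from $t$ to $t'$ whose gaps are all loose. The next estimate is the core of the argument, and it is uniform in $H$.

**Proposition 8 (Loose chains)** *Under (5), if $\mu\le c$, then $\|B\|_\gamma\le C\mu^{1/6}$.*

*Proof* — For a chain with $n$ gaps, the definitions give
$$\alpha W(A)=H^{-2}\prod_{i=1}^n\frac{\mu Hr(g_i)}{u_i^2}\ \prod_{i=1}^{n+1}\sigma(G_i). \tag{8}$$
Let $\Lambda(t,t')$ be the sum of $H^2\alpha W(A)$ over the chains from $t$ to $t'$ whose gaps are all long.

*Step 1: separating short and long gaps.* Cut a chain with loose gaps into its short gaps and its maximal sequences of long gaps. A date adjacent to a long gap belongs to exactly one such sequence, and has the same $G_i$ there as in the whole chain. The factors of (8) attached to these sequences are therefore those of $\Lambda$.

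Every other date is adjacent to short gaps only. If there are two, with rescaled lengths $u$ and $u'$, then (6) gives $\sigma(G_i)\le C(uu')^{-1.1}$. If there is only one, the date is an end of the chain, and since $u\ge1/H$,
$$\sigma(G_i)\le Cu^{-2.2}\le CH^{0.95}u^{-1.25}.$$
Each short gap thus receives a factor at most $Cu^{-1.25}$ from each of its ends, and a factor at most $H^{1.9}$ is left over for the whole chain.

Let $S$ be the kernel equal to $C\mu(1+H\theta^g)u^{-4.5}$ on short pairs and to $0$ elsewhere. By (7) and (8),
$$B\le H^{-1/10}\,V,\qquad V=\sum_{n\ge1}(S+\Lambda)^n. \tag{9}$$
The kernels $S$, $\Lambda$ and $V$ are loose.

*Step 2: first moment for long gaps.* For $g\ge H$, we have $Hr(g)\le1+He^{-\varepsilon H}\le C$. In a chain of $n$ long gaps, select a largest gap $g_*$. At each date, bound $\sigma(G_i)$ by $\sigma(g)$, where $g$ is the adjacent gap in the direction of $g_*$. The selected gap receives $\sigma(g_*)^2$. Every other gap receives one factor $\sigma$, so it contributes at most $C\mu u^{-3.8}$.

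Moreover, $1+\sum_iu_i\le2nu_*$. By (7) and the Markov property, $n$ prescribed successive pairs starting from $0\in D$ are all loose with probability at most $H^{-n}$. We also have
$$\sum_{g\ge H}H^{-1}u^{-1-d}\le1+1/d\qquad(d>0).$$
Hence, for $1\le\beta\le6$,
$$\|\Lambda\|_{1,\beta}\le\Big(\sum_{n\ge1}n(2n)^5(C\mu)^n\Big)\sum_{g\ge H}H^{-1}u^{\beta-3}\sigma(g)^2 .$$
For small $\mu$, the first factor is at most $C\mu$. For $\beta=5.55$, the first bound in (6) for $u\ge1$ gives $u^{\beta-3}\sigma^2\le Cu^{-1.05}$. For $\beta=6-5\kappa$, the second gives $u^{\beta-3}\sigma^2\le C\kappa^{-4}u^{-1-\kappa}$. Therefore
$$\|\Lambda\|_{1,\,5.55}\le C\mu,\qquad \|\Lambda\|_{1,\,6-5\kappa}\le C\kappa^{-5}\mu. \tag{10}$$

*Step 3: moment of order $2/11$.* Let $\nu=2/11$ and $\beta=6-6\kappa$, so that $1/\nu=5.5$ and $1<\nu\beta<2$. Applying Proposition 7(iii) to each bound in (10), we get
$$\|\Lambda\|_\nu\le C\mu^\nu,\qquad \|\Lambda\|_{\nu,\beta}\le C\kappa^{-2}\mu^\nu .$$
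For short gaps, (7) yields
$$\|S\|_\nu\le\|S\|_{\nu,\beta}\le C\mu^\nu\sum_{1\le g<H}H^{-1}\big(1+H^{2/11}\theta^{\nu g}\big)u^{-9/11}\le C\mu^\nu\Big(\frac{11}2+\sum_{g\ge1}\theta^{\nu g}\Big).$$
Here we compared the first term with $\int_0^1u^{-9/11}du$, and used $u\ge1/H$ in the second. Since $\theta\le1-\varepsilon$, the right-hand side is at most $C\mu^\nu$.

Thus $\|S+\Lambda\|_\nu\le1/2$ as soon as $\mu\le c$, with $c$ independent of $\kappa$. Proposition 7(i) and (ii) then give
$$\|V\|_{\nu,\beta}\le\sum_{n\ge1}n\,2^{1-n}\,\|S+\Lambda\|_{\nu,\beta}\le C\kappa^{-2}\mu^\nu .$$

*Step 4: moment of order $\gamma$.* Since $\beta-1/\gamma=\kappa$, Proposition 7(iii) gives $\|V\|_\gamma\le C\kappa^{-3}\mu^\gamma$. By (9) and $\gamma>1/6$,
$$\|B\|_\gamma\le CH^{-1/60}(\log H)^3\mu^{1/6}\le C\mu^{1/6}.\qquad\square$$

### 5.3 General chains

Put $\alpha_0=(1-\varepsilon)^2\alpha$. Each date contributes at most $1/\alpha_0$ to $W(A)$.

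**Proposition 9 (Undetectability)** *Assume (5) and $\alpha\ge CH^{-5}$. If some $z\ge1$ satisfies*
$$\theta z^\gamma\le1-\varepsilon\qquad\text{and}\qquad \mathrm{Li}_2(\theta/z)+\frac1H\,\mathrm{Li}_2(1/z)\le\alpha_0, \tag{11}$$
*then $\alpha$ is undetectable.*

*Proof* — Let $R(t,t')$ be the sum of $\prod_i r(g_i)/(\alpha_0g_i^2)$ over the chains from $t$ to $t'$ whose gaps are all tight. It vanishes unless $[t,t']\subset D$. By (7) and (11),
$$\sum_{g\ge1}\frac{r(g)}{\alpha_0g^2}\,z^{-g}\le1.$$
Removing the last gap, we deduce by induction on $t'-t$ that $R(t,t')\le z^{t'-t}$. Hence
$$\|R\|_\gamma\le\sum_{g\ge1}(\theta z^\gamma)^g\le1/\varepsilon .$$
By Proposition 8, a large enough constant in the hypothesis ensures that $\|B\|_\gamma\le\varepsilon/2$.

Cut any chain into maximal sequences of tight gaps and of loose gaps. Suppose that it has $n_R$ tight sequences and $n_B$ loose ones, and that $n_0\in\{0,1,2\}$ of its two ends belong to tight sequences. Then $n_R-n_B=n_0-1$.

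Assign each junction date to its loose sequence. Computing $G_i$ within that sequence can only increase the weight, because $\rho$ is nondecreasing. Once the cutting dates are fixed and the other dates are summed over, a loose sequence contributes at most $B/\alpha\le B/\alpha_0$. A tight sequence with its interior dates contributes at most $\alpha_0R$, and each of the $n_0$ remaining ends at most $1/\alpha_0$. The total power of $\alpha_0$ is $n_R-n_B-n_0=-1$, so
$$\mathcal W\le\frac1{\alpha_0}\sum_{t=1}^K\ \sum_{t'>t}\ \sum_YY(t,t'),$$
where $Y$ ranges over the nonempty alternating products of $R$ and $B$.

Since $\|R\|_\gamma\|B\|_\gamma\le1/2$, Proposition 7(i) shows that $\sum_Y\|Y\|_\gamma$ is finite. Therefore $\mathbb E\,\mathcal W^\gamma=O(K)$. As $1/\gamma<6$, Markov's inequality shows that $\mathcal W/K^6$ is bounded in probability, and Proposition 5 applies. □

### 5.4 Proof of Theorem 1(b)

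Let $\omega(\varepsilon)$ denote quantities that depend only on $\varepsilon$ and tend to $0$ with it. Up to renaming $\varepsilon$, it suffices to prove, for $\varepsilon\le1/4$, that $\alpha$ is undetectable when
$$\alpha\ge(1+\omega(\varepsilon))\,\mathrm{Li}_2(\theta^7)+C\eta^5. \tag{12}$$

If $H<2$, then $\eta>1/3$. If $\theta>1-\varepsilon$, then $\mathrm{Li}_2(\theta^7)\ge\pi^2/6-\omega(\varepsilon)$. In both cases, suitable choices of $C$ and $\omega$ make (12) imply $\alpha>\pi^2/6$, and Proposition 6 applies. We may thus assume (5), which gives $1/H\le3\eta/2$.

Let $\Theta=\max(\theta,1/H)$ and $z=((1-\varepsilon)/\Theta)^{1/\gamma}$. Then $z\ge1$ and $\theta z^\gamma\le1-\varepsilon$. Since $\Theta^{-7\kappa}\le H^{7\kappa}=e^\varepsilon$, we also have
$$1/z\le(1-\varepsilon)^{-7}\,\Theta^6\le8\,\Theta^6 .$$

If $\Theta=\theta$, then $\theta/z\le\min(1,(1-\varepsilon)^{-7}\theta^7)$. The function $\mathrm{Li}_2(y)/y$ extends continuously to $[0,1]$ and is at least $1$ there, so
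$$\mathrm{Li}_2(\theta/z)\le(1+\omega(\varepsilon))\,\mathrm{Li}_2(\theta^7).$$
If $\Theta=1/H$, then $\mathrm{Li}_2(\theta/z)\le16H^{-7}$.

Finally, distinguishing whether $1/H\le\varepsilon\theta$ or not, we get
$$\frac1H\,\mathrm{Li}_2(1/z)\le\frac{16\,\Theta^6}H\le16\,\varepsilon\,\theta^7+16\,\varepsilon^{-6}H^{-7}.$$
Since $\theta^7\le\mathrm{Li}_2(\theta^7)$ and $H^{-7}\le H^{-5}\le(3\eta/2)^5$, condition (12) with suitable $\omega$ and $C$ implies all the hypotheses of Proposition 9. □

## 6 Conclusion

For Markov visibility and in the regime (1), the critical density of a trajectory with holes is of order $\theta^7+\eta^5$. A single a-contrario criterion, computable by the existing dynamic programming algorithm, attains this order without knowing the parameters. As the holes become long, it approaches the best possible acceleration threshold to within the margins of Table 1.

The result has some limitations. The constant $C_\varepsilon$ given by the proof is large, so the coefficient of $\eta^5$ remains undetermined. The threshold $\theta^7$ relies on rare runs, and approaching it may require sequences much longer than those used in practice. We also treated only the detection of one object, and not the recovery of its points. Closing the gap between $\theta^7$ and $\mathrm{Li}_2(\theta^7)$, and extending the analysis to other laws of run lengths, are left open.
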